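# Ranking Accuracy of SimRank and of Its Truncation Error on Random Graphs of Fixed In-Degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SimRank is a link-based similarity measure used to rank the nodes of a graph. Its numerical accuracy is well understood: with decay factor $C$, the error after $k$ iterations is at most $C^{k+1}$. Whether the ranking reflects the similarity that produced the links is a separate question.

We study this question on random directed graphs in which each of $n\to\infty$ nodes draws a fixed number $d\ge2$ of in-neighbours. With two equal communities of strength $\lambda\in(0,1)$, SimRank orders typical candidates no better than chance, for all fixed $d,\lambda,C$ and any number of iterations. Its *truncation error* after $\lfloor\log_d n\rfloor$ iterations does beat chance whenever $d\lambda^4>1$.

This threshold is sharp in the following sense. If $d\lambda^4<1$, no linear combination of the first $(2-\varepsilon)\log_d n$ iterates with deterministic coefficients beats chance. Subtracting column means from a suitably chosen truncation error extends its range to $d\lambda^3>1$. The negative results hold for every bounded doubly stochastic link kernel whose second singular value is at most $\lambda$.

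## 1. INTRODUCTION

Link-based similarity measures rest on the premise that links carry information about hidden properties of objects, such as the topic of an article. A user of such a measure needs two guarantees. The computed scores should be close to the scores in the definition, and the defined scores should put similar objects ahead of dissimilar ones.

For SimRank [6], the first guarantee was given by Lizorkin, Velikhov, Grinev and Turdakov [10]. They proved that the score $s$ and its $k$-th iterate $R_k$ satisfy $0\le s-R_k\le C^{k+1}$. They deduced that $R_k$ orders two candidates as $s$ does whenever their scores differ by more than $C^{k+1}$. Later algorithms also take $s$ as the ground truth and treat $s-R_k$ as a quantity to discard.

Two issues remain. Firstly, to our knowledge it has not been determined whether $s$ itself ranks correctly on a sparse random graph with known hidden structure. Secondly, SimRank weights the meeting time of two random walks geometrically, and the limits of other weightings have not been established.

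This paper addresses both issues for random graphs of fixed in-degree $d$. In the basic example there are two equal communities, and each in-neighbour of a node comes from that node's community with probability $(1+\lambda)/2$. A measure is tested on a query and two typical candidates, one from each community. For fixed $d,\lambda,C$ and $n\to\infty$, the contributions are the following.

- **SimRank performs at chance**, for every $\lambda<1$ and any number of iterations (Proposition 5).
- **The discarded part is informative.** If $d\lambda^4>1$ and $k=\lfloor\log_d n\rfloor$, then both $s-R_k$ and $R_{k+1}-R_k$ beat chance. We find their exact limiting accuracy, which tends to 1 as $d\lambda^2$ grows, and the least number of iterations that must be subtracted, to first order (Propositions 5 and 6).
- **Reweighting does not improve the threshold.** If $d\lambda^4<1$, every deterministic linear combination of the first $(2-\varepsilon)\log_d n$ iterates performs at chance, even with negative coefficients (Proposition 5).
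- **The threshold is a limitation of these measures.** A truncation error with its column means removed beats chance already for $d\lambda^3>1$ (Proposition 6).

The fourth power has a simple explanation. Both walks must remember their communities, so the signal at time $t$ has relative size $\lambda^{2t}$. One walk is enough to produce noise, of relative size $d^{-t/2}$, by reaching nodes that happen to be popular. The signal prevails when $\lambda^2>d^{-1/2}$.

All results concern typical candidates. They make no claim about the first $o(n)$ places of a ranked list.

Section 2 introduces the notation and the model. Section 3 separates the meeting probabilities into signal and noise and finds the joint law of the noise. Section 4 proves the ranking results. Related and future work are discussed in Sections 5 and 6.

## 2. SIMRANK OVERVIEW AND GRAPH MODEL

Every node $v$ has in-neighbours $I_1(v),\dots,I_d(v)$, counted with multiplicity. We call $(v,i)$ a *slot* and $I_i(v)$ its *target*. A walk at $v$ picks a uniformly random slot of $v$ and moves to its target.

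For $a\ne b$, let $f_t(a,b)$ be the probability, in the given graph, that independent walks from $a$ and $b$ first meet at time $t$. Unrolling the SimRank recursion [6] gives

$$R_K(a,b)=\sum_{t=1}^{K}C^tf_t(a,b),\qquad s=R_\infty ,\tag{1}$$

where $0<C<1$. On the diagonal, $R_K(a,a)=1$.

An *iterate combination of horizon $K$* is a real linear combination of $R_1,\dots,R_K$. Its coefficients may depend on $n$ and on the model, but not on the sampled graph. Off the diagonal, these are exactly the functions $\sum_{t\le K}w_tf_t$ with deterministic real weights $w_t$.

**Definition 1.** Fix an integer $d\ge2$ and constants $\kappa\ge1$ and $0<\lambda<1$. Let $U$ be the $n\times n$ matrix with all entries $1/n$. Let $Q$ be a doubly stochastic matrix with entries at most $\kappa/n$ and with $\|Q-U\|\le\lambda$ in spectral norm. In the *latent model*, all targets are independent, and $I_i(v)$ has distribution $Q(v,\cdot)$.

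The *two-community model* is the case
$$Q(v,u)=(1+\lambda\sigma_v\sigma_u)/n,$$
where half of the signs $\sigma_v$ are $+1$ and half are $-1$.

If $\Pi$ is a product of $j\ge1$ factors, each equal to $Q$ or $Q^T$, then

$$0\le n\Pi(u,v)\le\kappa,\qquad |n\Pi(u,v)-1|\le\kappa\lambda^{j-2}.\tag{2}$$

For the second bound with $j\ge 2$, write $\Pi-U$ as a product of factors $Q-U$ and $Q^T-U$. Their rows and columns have Euclidean norm at most $\sqrt{\kappa/n}$.

**Definition 2.** A similarity function $S$ is *blind* if the following holds for every fixed $r$ and all deterministic choices of distinct nodes $a,b_1,\dots,b_r$. The order of $S(a,b_1),\dots,S(a,b_r)$, with ties broken at random, converges in law to a uniform permutation.

In the two-community model, the *accuracy* of $S$ is the fraction of triples of distinct nodes with $\sigma_a=\sigma_b\ne\sigma_{b'}$ for which $S(a,b)>S(a,b')$. Ties count one half.

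The accuracy of a blind function tends to $1/2$ in probability. Indeed, the cases $r=2$ and $r=4$ give the first two moments of the accuracy for each query.

Throughout, $d,\kappa,\lambda,C,r$ and $\varepsilon\in(0,1)$ are fixed, and $n\to\infty$. The notation $\tilde O$ hides powers of $\ln n$. The letter $c$ denotes a positive constant that may change, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We put

$$t_*=\lceil\tfrac12\log_d n\rceil,\qquad L=\lfloor\ln^2n\rfloor .$$

## 3. MEETING PROBABILITY ESTIMATE

In this section a bounded set of nodes, called *roots*, is fixed. The nodes $a\neq b$ are roots, and $1\le t\le L$. All estimates are uniform in $t$ and in the choice of roots.

### 3.1 Centered Path Sums

An *arc* $e=(v,i,u)$ consists of a slot $(v,i)$ and a possible target $u$. We draw it as $v\to u$, in the direction of the walk, and call $u$ its head. Put

$$A_e=\mathbf 1\{I_i(v)=u\},\qquad Q_e=Q(v,u),\qquad W_e=A_e-Q_e .$$

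For a sequence $\gamma$ of arcs, $A_\gamma$, $Q_\gamma$ and $W_\gamma$ denote the corresponding products.

A *bridge of height $t$* is a path of arcs

$$a=v_0\to v_1\to\dots\to v_t\leftarrow\dots\leftarrow v_{2t}=b$$

whose inner nodes are distinct and are not roots. Its arcs occupy *positions* $1,\dots,2t$. Its two halves are its *arms*, and $v_t$ is its *apex*. A *split bridge* is defined in the same way, except that the two arms end at different nodes.

**Proposition 1.** *Almost all of the expected meeting probability comes from bridges. Precisely, if $\tilde f_t=d^{-2t}\sum_\gamma A_\gamma$, summed over the bridges of height $t$, then*

$$\|f_t(a,b)-\tilde f_t\|_1=O(t^4/n^2),\qquad \mathbb E f_t(a,b)=O(1/n).$$

**Proof.** Each bridge present in the graph is a pair of walks that first meet at time $t$, so $\tilde f_t\le f_t$.

Run the two walks for $t$ steps, revealing each target when its slot is first used. Call a revealed target a *repeat* if it is a root or has been seen before. Each revealed target is a repeat with conditional probability $O(t/n)$. Hence two or more repeats occur with probability $O(t^4/n^2)$.

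Suppose the walks first meet at time $t$ with at most one repeat. Their union is connected, so it is a tree containing no roots other than $a,b$. The walks enter the meeting node by different arcs of this tree, and therefore form a bridge. This proves the first estimate. The second follows because $\mathbb E\tilde f_t\le\kappa/n$ by (2). ∎

We shall substitute $A=Q+W$ at every position. Let $J$ be a proper subset of the positions, namely those that receive $W$.

The maximal runs of $J$ are its *segments*, and the maximal runs of its complement are its *gaps*. A segment is *rooted* if it contains position $1$ or $2t$, and *floating* otherwise. If there are $m$ floating segments, there are $m+1$ gaps. A *labelling* $\eta$ of $J$ is the restriction of a bridge to $J$. For split bridges, segments are taken within each arm, and $J$ may be any set of positions.

**Proposition 2.** *Let $J$ have $m$ floating segments, let $\varphi$ be a deterministic function of its labellings, and put*

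$$Y=d^{-|J|}n^{-m}\sum_\eta\varphi(\eta)W_\eta .$$

*For bridges and for split bridges, the following hold.*

*(a) $\|Y\|_2\le\sqrt{2\,m!}\;\max|\varphi|\;d^{-|J|/2}n^{-m/2}$.*

*(b) Suppose $m\le1$, some segment ends at the head $z$ of one of its arcs, and $\varphi$ does not depend on the label of $z$. Then the bound in (a) improves by a factor $\tilde O(n^{-1/2})$.*

**Proof.** Group the terms by their sets of slots. Different groups are orthogonal, since targets are independent and each $W_e$ has mean zero.

Within one group, the sum with factors $W$ is an orthogonal projection of the same sum with factors $A$, obtained by centering in each target. In the sum with factors $A$, different sets of arcs correspond to disjoint events. A set of arcs arises from at most $2\,m!$ labellings, since one can only permute the floating segments and reflect the one through the apex. Therefore

$$\mathbb E\Big(\sum_\eta\varphi(\eta)W_\eta\Big)^2\le2\,m!\sum_\eta\varphi(\eta)^2Q_\eta .\tag{3}$$

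Double stochasticity gives $\sum_\eta Q_\eta\le d^{|J|}n^m$, which proves (a).

For (b), use $\sum_uW_{(v,i,u)}=0$. The sum over the permitted labels of $z$ is minus the sum over its $O(t)$ forbidden labels. The argument for (3) applies to the latter sum, because the slots are still distinct and each set of arcs now arises at most $4t$ times. The sum of the $Q_\eta$ gains a factor $O(t/n)$. ∎

### 3.2 Signal and Noise

Three kinds of terms will matter. The first is the *path noise*

$$F_t(a,b)=nd^{-2t}\sum_{\text{bridges }\gamma}W_\gamma .$$

For $1\le j<t$, a *$(t,j)$-hook at $b$* consists of the last $t+j$ arcs of a bridge. Thus it follows $t$ arcs from $b$ to an apex, and then $j$ arcs backwards to a *free end*. The set of these hooks does not depend on which root plays the role of $a$. The *bias* of $b$ is

$$B_t(b)=\sum_{j=1}^{t-1}d^{-t-j}\sum_{(t,j)\text{-hooks }\gamma}W_\gamma .$$

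The *gap factor* of a gap is $n\Pi(u,v)$. Here $u,v$ are the end nodes of the gap, and $\Pi$ is the product of the matrices $Q$ and $Q^T$ along it.

For $\alpha,\beta\ge0$ with $\alpha+\beta<2t$, let $J$ consist of the first $\alpha$ and the last $\beta$ positions, and let $g(\eta)$ be the factor of its only gap. The *signal* is

$$\Phi_t(a,b)=\sum_{\alpha+\beta<2t}\Phi_t^{\alpha,\beta},\qquad \Phi_t^{\alpha,\beta}=d^{-\alpha-\beta}\sum_\eta(g(\eta)-1)W_\eta .$$

Inequality (3) also holds for whole bridges, with $m=0$. Together with (2), it gives

$$\|F_t\|_2=O(\sqrt n\,d^{-t}),\qquad \|B_t\|_2=O(d^{-t/2}),\qquad \|\Phi_t^{\alpha,\beta}\|_2=O\big(\lambda^{2t}(\lambda\sqrt d)^{-\alpha-\beta}\big).\tag{4}$$

**Proposition 3.** *Up to a term common to all pairs of roots and a small remainder, the meeting probability consists of bias, path noise and signal. Precisely, if $\lambda\ge d^{-1/2}$, then*

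$$nf_t(a,b)=1+\Theta_t+B_t(a)+B_t(b)+F_t(a,b)+\Phi_t(a,b)+\mathcal E_t ,\tag{5}$$

*where $\Theta_t$ is the same for all pairs of roots, and*

$$\|\Theta_t\|_2=\tilde O(n^{-1/2}),\qquad \|\mathcal E_t\|_1=\tilde O\big(\lambda^tn^{-1/2}+n^{-1}+d^{-t}\big).$$

**Proof.** Call a term *small* if it satisfies the bound claimed for $\mathcal E_t$. By Proposition 1 we may replace $f_t$ by $\tilde f_t$.

Expand $A=Q+W$, and sum over the slot indices and the inner nodes of the gaps. The set of all positions gives $F_t$. Every other $J$ gives a sum as in Proposition 2, with $|\varphi|\le\kappa^{m+1}$.

For $m\le1$, the function $\varphi$ is the product of the gap factors plus $O(t^2/n)$. Indeed, there are $O(t^2)$ forbidden coincidences of nodes, and each contributes $O(1/n)$ by (2). The effect of this correction is small, so we drop it.

*Two or more floating segments.* At most $(2t+1)^{2m+2}$ sets $J$ have $m$ floating segments, and $m\le t$. By Proposition 2(a), the terms with $m\ge2$ have total norm $\tilde O(1/n)$.

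*One floating segment.* Suppose one gap has length $j$ and the other has length at most $t$. Then $j+|J|\ge t$. Replacing the factor of the first gap by 1 changes the term by
$$O(\lambda^jd^{-|J|/2}n^{-1/2})=O(\lambda^tn^{-1/2})$$
in norm, which is small.

If the floating segment lies in one arm, make this replacement for the gap on its apex side. The coefficient then does not depend on the last head of the segment. By Proposition 2(b), the term is $\tilde O(1/n)$.

Otherwise the floating segment passes through the apex, and both gap factors can be replaced by 1. If there is also a rooted segment, Proposition 2(b) applies at its last head, and the term is $\tilde O(1/n)$. The remaining terms involve neither $a$ nor $b$. Their sum is $\Theta_t$.

*No floating segment.* After removing $\Phi_t$, we are left with the terms

$$Y_{\alpha,\beta}=d^{-\alpha-\beta}\sum_\eta W_\eta,\qquad \alpha+\beta<2t .$$

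The terms with $\beta>t$ and $\alpha=0$ sum to $B_t(b)$. Those with $\beta>t$ and $\alpha\ge1$ are $\tilde O(d^{-t/2}n^{-1/2})$ by Proposition 2(b), and hence small. In the same way, the terms with $\alpha>t$ give $B_t(a)$ and a small remainder.

It remains to show that the terms with $\alpha,\beta\le t$ sum to 1 up to a small error. Let
$$D=d^{-2t}\sum_{\text{split bridges }\gamma}A_\gamma .$$
This is the probability that the two walks visit $2t$ distinct non-root nodes. The repeat estimate in Proposition 1 gives $\|1-D\|_1=O(t^2/n)$.

Now expand $D$ in the same way. The terms with two or more floating segments total $\tilde O(1/n)$, as before. If there is one floating segment, the factors $Q$ beyond it sum to $1+O(t^2/n)$, so Proposition 2(b) makes the term $\tilde O(1/n)$.

Up to $\tilde O(1/n)$, the terms without floating segments are the required $Y_{\alpha,\beta}$, together with the term $\alpha=\beta=t$. That last term has norm $O(d^{-t})$. ∎

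### 3.3 Joint Law of the Noise

A large variance does not by itself spoil a ranking, since it may come from rare events. We therefore determine the law of the noise.

Let the roots be $a,b_1,\dots,b_r$. Fix an integer $\omega\ge0$ and put $t_0=t_*-\omega$. A *type* $\theta$ is one of the following sets of paths, with $t_0\le t\le L$:

- the bridges of height $t$ from $a$ to a given $b_i$, for which we put $\mu_\theta=d^{2t}/n$;
- the $(t,j)$-hooks at a given $b_i$, for which we put $\mu_\theta=d^{t+j}$.

All the $\mu_\theta$ are bounded away from zero. Let $P_\theta$ be independent Poisson variables with means $\mu_\theta$, and define

$$Z_\theta=\mu_\theta^{-1/2}\sum_{\gamma\in\theta}W_\gamma,\qquad Z_\theta^*=\mu_\theta^{-1/2}(P_\theta-\mu_\theta).$$

**Proposition 4.** *The centered path sums have asymptotically the moments of independent centered Poisson variables. Precisely, for every fixed $p$ there is $c>0$ such that, uniformly over types $\theta_1,\dots,\theta_p$,*

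$$\mathbb E\,Z_{\theta_1}\cdots Z_{\theta_p}=\mathbb E\,Z^*_{\theta_1}\cdots Z^*_{\theta_p}+O(n^{-c}).$$

**Proof.** Expand the left side over tuples of $p$ paths. A path uses each slot at most once, so a tuple contributes only if each of its slots is used by at least two paths.

The expectation factors over slots, and direct calculation gives the following.

- A slot occurring in only one arc $e$ contributes $Q_e(1+O(1/n))$.
- A slot occurring in several distinct arcs contributes $O(\prod Q_e)$, the product being over these arcs. If each of them is used at least twice, there is a further factor $O(1/n)$.

*Step 1: counting shapes.* Let $H$ be the union of the paths, $u$ its number of slots, $\ell$ the total length of the paths, and $q$ the number of bridges in the tuple. The *excess* $x\ge0$ of $H$ is its number of arcs minus its number of non-root nodes. A *shape* is a tuple up to renaming the non-root nodes and the slots at each node.

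There are $L^{O(x+1)}$ shapes of excess $x$. To see this, trace the paths in turn, each from a root. Every stretch of new arcs that ends at an old node or a root raises the excess by one. Hence there are at most $x+p$ new stretches, each specified by its starting position, length and end. All other choices, including the sharing of slots, occur at $O(x+1)$ nodes, with $O(1)$ options at each.

To sum over the tuples of one shape, choose a spanning forest of $H$ with one root in each component. Bound the $x$ remaining arcs by $\kappa/n$, and sum over node labels using double stochasticity. The slot indices give at most $d^u$ choices. Thus a shape contributes at most $O(1)^{x+1}\,\Xi$, where

$$\Xi=n^{q/2-x}\,d^{\,u-\ell/2}.\tag{6}$$

Since $\ell\ge2u$, the shapes with $x>p$ contribute $O(n^{-c})$ in total. Only $\tilde O(1)$ shapes remain. We may therefore discard every shape whose contribution is $O(n^{-c})$.

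*Step 2: the union of the bridges.* Let $H'$ be the union of the bridges, $x'$ its excess, and $y$ its number of sinks. The number $x'$ is the sum, over the non-root nodes of $H'$, of the number of entering arcs minus one. Every sink is an apex, so $y\le x'\le x$.

Take a directed breadth-first forest of $H'$ from the roots, and let each of the other $x'$ arcs end at a new leaf. The resulting forest has at most $x'+y$ leaves. So at most $(x'+y)t_0$ arcs start at distance less than $t_0$ from the roots.

The first $t_0$ arcs of all $2q$ arms are among these arcs. Every other slot is used at least twice. Consequently

$$\ell-2u\ge2t_0(q-x'-y).$$

Since $d^{t_0}$ is of order $\sqrt n$, (6) gives $\Xi=O(n^{(x'+y)/2-x})$. We may thus assume $x=x'=y$.

Now exactly two arcs of $H'$ enter each sink, and exactly one enters every other non-root node. Each sink determines its bridge, so there are exactly $x$ distinct bridges. Since $x=x'$, the rest of $H$ consists of trees, each attached at a single node of $H'$ or at a root.

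*Step 3: every path is repeated.* Group identical paths into classes. Call a class *single* if it has one member, and *multiple* otherwise.

Give each slot a credit of 1 for every multiple class that uses it, and a credit of $1/2$ for every single class that uses it. Every slot receives at least 1. Let $\delta\ge0$ be the total credit minus $u$, and let $q_1$ be the number of single classes of bridges. Then (6) becomes

$$\Xi=d^{-\delta}\,n^{-q_1/2}\prod_{\text{multiple classes }\mathcal K}\mu_{\mathcal K}^{\,1-|\mathcal K|/2}.$$

The product is $O(1)$. We may therefore assume $q_1=0$ and $\delta<t_0/4$. In particular, no class shares $t_0/2$ or more slots with a different multiple class.

It follows that a hook cannot reach a sink of $H'$, since it would then contain a whole arm of a bridge. So a hook follows a directed path in $H'$, possibly empty, and then enters an attached tree and ends there. Both parts are determined by its free end.

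Given a hook $\gamma$, choose a leaf of its attached tree at or beyond its free end. This leaf is the free end of a hook $\gamma'$ that extends $\gamma$. The slot at the leaf is used by a second path. That path must also end at the leaf, and so equals $\gamma'$. Hence the class of $\gamma'$ is multiple. As $\gamma'$ contains all the slots of $\gamma$, we must have $\gamma=\gamma'$.

Thus all classes are multiple. The further factor $O(1/n)$ noted at the start now lets us discard the shapes in which a slot occurs in several arcs.

*Step 4: the remaining tuples.* Distinct paths now intersect only along common initial parts of arms that start at the same root. The total overlap is $\delta<t_0/4$.

Fix the partition of $\{1,\dots,p\}$ into classes. Its blocks have size at least two, and each block has one type. Choose the sequence of slot indices along every arm of each distinct path. These choices determine $H$ up to node labels, because two arms from the same root share exactly the common prefix of their sequences. All but an $O(n^{-c})$ fraction of the choices have total overlap less than $t_0/4$.

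For each such choice, sum $\prod_{e\in H}Q_e$ over the node labels.

- The unshared part of a hook gives 1.
- The unshared part of a bridge gives $(1+O(\lambda^{t_0}))/n$, by (2).
- The shared parts then give 1.

Labellings with a forbidden coincidence contribute $\tilde O(n^{-x-1})$, by the spanning forest bound. So the sum is $n^{-x}(1+O(n^{-c}))$, and the partition contributes

$$(1+O(n^{-c}))\prod_{\mathcal K}\mu_{\mathcal K}^{\,1-|\mathcal K|/2}.$$

All cumulants of $P_\theta$ equal $\mu_\theta$. By the moment–cumulant formula, the sum of these products over the partitions is $\mathbb E\,Z^*_{\theta_1}\cdots Z^*_{\theta_p}$. ∎

## 4. RANKING ACCURACY

When $d\lambda^2>1$, define

$$k_-=\frac{\ln n}{2\ln(d\lambda^2)},\qquad k_+=\frac{\ln n}{2\ln(1/\lambda)} .$$

At time $k_-$, the signal $\lambda^{2t}$ overtakes the path noise $\sqrt n\,d^{-t}$. At time $k_+$, it falls to $1/n$.

We have $k_-<k_+$ exactly when $d\lambda^3>1$. If $d\lambda^4>1$, then $k_-<\log_dn<k_+/2$.

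### 4.1 Rankings at Chance Level

**Proposition 5.** *In the latent model, the following similarity functions are blind.*

*(i) For every $\lambda<1$: the function $R_K$, for any $K=K(n)\in\{1,2,\dots,\infty\}$. This includes SimRank itself.*

*(ii) If $d\lambda^4<1$: every iterate combination of horizon at most $(2-\varepsilon)\log_dn$, and also $s-R_k$ for every $k\le(2-\varepsilon)\log_dn$.*

*(iii) If $d\lambda^4>1$: the function $R_K-R_k$, for $k\le(1-\varepsilon)k_-$ and any $k<K\le\infty$.*

**Proof.** Since $\lambda$ is only an upper bound in Definition 1, we may assume $\lambda\ge d^{-1/2}$. This preserves the hypothesis of (ii). Each function in question has the form $S=\sum_tw_tf_t$.

Take $a,b_1,\dots,b_r$ as roots. For an integer $\omega\ge0$, put $T=t_*+\omega$ and

$$\rho^2=\sum_{T<t\le L}w_t^2\Big(nd^{-2t}+\sum_{j=1}^{t-1}d^{-t-j}\Big),\qquad X_i=\frac1\rho\sum_{T<t\le L}w_t\big(F_t(a,b_i)+B_t(b_i)\big).$$

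Set $X_i=0$ if $\rho=0$. Otherwise $X_i$ is a linear combination of the $Z_\theta$ whose squared coefficients sum to 1. Let $X_i^*$ be the same combination of the $Z_\theta^*$.

For $|t-t_*|\le\omega$, let $N_{i,t}=d^{2t}f_t(a,b_i)$, which is an integer. Let $N_{i,t}^*=P_\theta$, where $\theta$ is the corresponding bridge type.

*Comparison with independent variables.* First keep $\omega$ fixed. By (4) and (5),
$$N_{i,t}=\mu_\theta+\sqrt{\mu_\theta}\,Z_\theta+o(1)$$
in probability.

The vectors $(N^*,X^*)$ have uniformly bounded exponential moments. For $X_i^*$, all the types involved have $\mu_\theta\ge1$, which gives $\ln\mathbb Ee^{zX_i^*}\le z^2e^{|z|}/2$. Hence every subsequence has a further subsequence along which $(N^*,X^*)$ converges, together with all its moments, to a law determined by its moments. By Proposition 4, $(N,X)$ has the same limit.

So the Prokhorov distance between the two laws tends to zero for every fixed $\omega$. It still tends to zero for some sequence $\omega\to\infty$ with $\omega\le\ln\ln n$. Fix such a sequence.

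By Strassen's coupling theorem, we can arrange that $X_i-X_i^*\to0$ in probability and that the integer vectors $N$ and $N^*$ coincide with probability tending to 1. All types in $X_i^*$ now have $\mu_\theta\ge d^{2\omega}$. Thus, when $\rho>0$, Lyapunov's theorem shows that $X_i^*$ is asymptotically standard normal.

*Early times.* Since $d^{2t}f_t$ is an integer of mean $O(d^{2t}/n)$, all the $f_t(a,b_i)$ with $t<t_*-\omega$ vanish with probability $1-O(d^{-2\omega})$.

If $\rho=0$, all weights beyond $T$ vanish. With probability tending to 1, the scores then coincide with independent identically distributed variables, and we are done. Assume from now on that $\rho>0$.

*Signal and remainder.* We have $\lambda^tn^{-1/2}\le\lambda^{2t}+1/n$ and $d^{-t}\le\lambda^{2t}$. So the terms $\Phi_t+\mathcal E_t$ with $T<t\le L$ contribute to $nS$ a variable of $L^1$ norm

$$\tilde O\Big(\sum_{T<t\le L}|w_t|\,(\lambda^{2t}+n^{-1})\Big).\tag{7}$$

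We claim that (7) is $o(\rho)$.

For an iterate combination in (ii), we have $\lambda^{2t}+n^{-1}=O(n^{-c}d^{-t/2})$ throughout the range $T<t\le(2-\varepsilon)\log_dn$. Also $|w_t|d^{-t/2}\le\sqrt d\,\rho$. This proves the claim in that case.

In the other cases, $w_t=C^t\mathbf 1\{k<t\le K\}$, with $k=0$ in (i). Put $m=\max(k,T)+1$. Then (7) is $\tilde O(C^m(\lambda^{2m}+n^{-1}))$, while

$$\rho\ge c\,C^m\big(\sqrt n\,d^{-m}+d^{-m/2}\big).$$

In (ii), the term $d^{-m/2}$ suffices, as before. In (i) and (iii), we have $(d\lambda^2)^m\le n^{1/2-c}$ and $d^m=O(n)$, so the term $\sqrt n\,d^{-m}$ suffices. In these cases $\rho\ge n^{-O(1)}$, so the times $t>L$ contribute at most $nC^L=o(\rho)$.

*The order of the scores.* By (5), with probability tending to 1,

$$nS(a,b_i)=S_0+n\sum_{|t-t_*|\le\omega}w_td^{-2t}N_{i,t}^*+\rho\,(X_i^*+\xi_i),$$

where $S_0$ does not depend on $i$ and $\xi_i\to0$ in probability.

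Without $S_0$ and $\xi_i$, these $r$ expressions are independent and identically distributed, so their order is uniform. Moreover, $X^*$ is independent of $N^*$ and is asymptotically standard normal. Hence two of the expressions lie within $z\rho$ of each other with probability $O(z)+o(1)$. The $\xi_i$ therefore change the order with probability tending to zero. ∎

**Note 1.** The horizon in (ii) can be raised to $L$ if the scores are observed with a little noise. Suppose each score is perturbed by an independent centered Gaussian of standard deviation $n^{-2+\varepsilon}\max_t|w_t|$. Include this noise in $\rho$, $X_i$ and $X_i^*$. It dominates the terms $n^{-1}$ in (7), and the same proof applies.

### 4.2 Ranking by the Truncation Error

Consider the infinite $d$-ary tree whose root has sign $+1$. Each child independently keeps the sign of its parent with probability $(1+\lambda)/2$. Let $M^{(h)}$ be $(d\lambda)^{-h}$ times the sum of the signs at depth $h$. This is the Kesten–Stigum martingale [7].

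Its $h$-th increment has variance $(1-\lambda^2)(d\lambda^2)^{-h}$. So for $d\lambda^2>1$ it converges in $L^2$ to a variable $M$ with mean 1 and variance

$$\nu=\frac{1-\lambda^2}{d\lambda^2-1}.$$

For independent copies $M_1,M_2,M_3$ of $M$, put

$$p(d,\lambda)=\Pr\big[M_1(M_2+M_3)>0\big].$$

**Proposition 6.** *In the two-community model, let $S=R_K-R_k$, where $(1+\varepsilon)k_-\le k\le(1-\varepsilon)k_+$ and $k<K\le\infty$.*

*(i) If $d\lambda^4>1$, the accuracy of $S$ tends in probability to $p(d,\lambda)$.*

*(ii) If $d\lambda^3>1$, the same holds for the centered function*

$$S^\circ(a,b)=S(a,b)-\frac1n\sum_{a'}S(a',b).$$

*In both cases $p(d,\lambda)>1/2$ and $p(d,\lambda)\ge1-3\nu/2$.*

**Proof.** *The limit law.* Given the signs at depth $h$, the variable $(d\lambda)^hM$ is a sum of $d^h$ independent copies of $\pm M$. The Kolmogorov–Rogozin inequality [13] implies that if $N$ independent variables have no atom heavier than $1-\delta$, then their sum has no atom heavier than $O((\delta N)^{-1/2})$. Since $\nu>0$, letting $h\to\infty$ shows that $M$ has no atoms.

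Next, couple two trees with root signs $+1$ and $-1$. With probability $\lambda$, corresponding children both copy their parents. Otherwise they receive a common uniform sign. The limits satisfy $M\ge M'$, and $M'$ has the law of $-M$.

With positive probability the trees disagree at all nodes down to depth $h$. On this event, $\lambda^hM$ and $\lambda^hM'$ are averages of $d^h$ independent variables, with means $1$ and $-1$ respectively. Taking $h$ large gives $\Pr[M>0>M']>0$. Hence $p_1=\Pr[M>0]>1/2$. Two independent copies of the coupling likewise give $p_2=\Pr[M_2+M_3>0]>1/2$. Therefore

$$p(d,\lambda)=\tfrac12+2(p_1-\tfrac12)(p_2-\tfrac12)>\tfrac12 .$$

Chebyshev's inequality gives $1-p_1\le\nu$ and $1-p_2\le\nu/2$, which proves the other bound.

*The signal.* Let $M_h(v)$ be $\lambda^{-h}$ times the mean sign of the endpoint of an $h$-step walk from $v$ in the sampled graph. For fixed $h$, the depth-$h$ neighbourhoods of boundedly many distinct nodes are disjoint trees with probability $1-O(1/n)$. So the variables $\sigma_vM_h(v)$ converge jointly in law to independent copies of $M^{(h)}$.

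In this model, a gap of length $j$ with ends $u,v$ has factor $1+\lambda^j\sigma_u\sigma_v$. Thus

$$\lambda^{-2t}\Phi_t^{\alpha,\beta}=(d\lambda)^{-\alpha-\beta}\sum_\eta\sigma_u\sigma_vW_\eta .\tag{8}$$

Up to $O(1/n)$ in $L^1$, the product $M_h(a)M_h(b)$ equals $(d\lambda)^{-2h}$ times a sum over split bridges of height $h$. Each split bridge $\gamma$ is weighted by $A_\gamma$ and by the signs of its two endpoints.

Expand $A=Q+W$ in this sum. The terms with floating segments are $O(n^{-1/2})$ by Proposition 2. Since $Q\sigma=\lambda\sigma$, the other terms are the expressions (8) with $\alpha,\beta\le h$, up to $O(1/n)$.

By (4), the remaining terms of $\lambda^{-2t}\Phi_t$ have total norm at most some $\delta_h$, where $\delta_h\to0$ as $h\to\infty$. Hence, uniformly for $h<t\le L$,

$$\big\|\lambda^{-2t}\Phi_t(a,b)-M_h(a)M_h(b)\big\|_1\le\delta_h+o(1).\tag{9}$$

*The score difference.* Let $\Lambda=\sum_{k<t\le K}C^t\lambda^{2t}$, which is of order $C^k\lambda^{2k}$. The assumptions on $k$ give

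$$\sqrt n\,d^{-k}\le n^{-\varepsilon/2}\lambda^{2k},\qquad n^{-1}\le n^{-\varepsilon}\lambda^{2k}.$$

So the terms $F_t$ and $\mathcal E_t$, and the times $t>L$, contribute $o(\Lambda)$ to $nS$ in $L^1$. For distinct roots $a,b,b'$, equations (5) and (9) now yield

$$\frac n\Lambda\big(S(a,b)-S(a,b')\big)=M_h(a)\big(M_h(b)-M_h(b')\big)+\Delta+\xi ,\tag{10}$$

where $\|\xi\|_1\le2\delta_h+o(1)$ and

$$\Delta=\frac1\Lambda\sum_{k<t\le\min(K,L)}C^t\big(B_t(b)-B_t(b')\big).$$

*Part (i).* By (4), $\|\Delta\|_2=O((d\lambda^4)^{-k/2})\to0$. Let $n\to\infty$ and then $h\to\infty$. If $\sigma_a=\sigma_b\ne\sigma_{b'}$, the left side of (10) converges in law to $M_1(M_2+M_3)$, which has no atom at zero.

Two disjoint triples have independent limits. So the accuracy has mean tending to $p(d,\lambda)$ and variance tending to zero.

*Part (ii).* Take $a,a',b,b'$ as roots, and subtract equation (10) for the query $a'$ from equation (10) for the query $a$. The term $\Delta$ cancels. Now average over $a'$.

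The average of $M_h(a')$ tends to zero in $L^2$. Indeed, these variables are bounded and asymptotically pairwise independent, and their means $\sigma_{a'}+o(1)$ are balanced. By Proposition 1, the three excluded values $a'\in\{a,b,b'\}$ change the result by $O(C^k/(n\Lambda))=o(1)$ in $L^1$.

Thus (10) holds for $S^\circ$ with $\Delta=0$ and $\|\xi\|_1\le4\delta_h+o(1)$. We conclude as in part (i). ∎

### 4.3 The Threshold

**Corollary 1.** *In the two-community model, suppose $d\lambda^4\ne1$, and let*
$$\log_dn+1\le K\le(2-\varepsilon)\log_dn .$$
*An iterate combination of horizon $K$ with limiting accuracy above $1/2$ exists if and only if $d\lambda^4>1$. In that case $R_{k+1}-R_k$, with $k=\lfloor\log_dn\rfloor$, is such a combination.*

**Proof.** Apply Proposition 5(ii) and Proposition 6(i), the latter with a sufficiently small $\varepsilon$. ∎

This choice of $k$ requires no knowledge of $\lambda$. The scores are obtained by running the partial sums algorithm of [10] without sieving and subtracting the last two iterates, in $O(dn^2\log n)$ arithmetic operations.

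For $d\lambda^4>1$, Propositions 5(iii) and 6(i) also determine how many iterations must be subtracted from SimRank before the ranking becomes informative. The answer is $(1+o(1))k_-$, independently of $C$.

**Note 2.** All the accuracy limits remain valid if the graph is conditioned to have no loops or repeated links. This event has probability at least $(1-\kappa d^2/n)^n$, which is bounded away from zero. Conditioning on it therefore preserves convergence in probability.

## 5. RELATED WORK

Jeh and Widom [6] introduced SimRank as one member of a family of expected functions of the meeting time. Lizorkin et al. [10] bounded its truncation error and gave a condition under which truncation preserves the order of two candidates. SLING [16] and ExactSim [18] compute SimRank with additive guarantees on large graphs. Zhang and Chen [19] use the exponential decay of the truncation error to support link prediction from local subgraphs. These results compare an approximation with $s$. Ours compare $s$ with the hidden structure. There is no conflict between the two, because a ranking does not depend on the scale of the scores.

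Sarkar, Chakrabarti and Bickel [14] study the consistency of common-neighbour counts in block models. Von Luxburg, Radl and Hein [17] show that commute distances in large random neighbourhood graphs degenerate to a function of the degrees. Their theorem is an earlier case of a random-walk measure losing the structure it was meant to describe.

The closest statistical analyses concern personalized PageRank. Kloumann, Ugander and Kleinberg [8] derive its weights from mean landing probabilities in a block model. Chen, Zhang and Rohe [2] give entrywise concentration bounds when the degree is at least logarithmic. Ghandali [4] discusses it as a walk count with suboptimal weights.

Li, Chien and Milenkovic [9] observe that the variance of landing probabilities decreases with the walk length, and they propose increasing weights. The idea of favouring long walks thus appears in their work. Their bounds concern one walk and superlogarithmic degrees. We treat the first meeting of two walks at constant degree and prove a matching impossibility result.

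For sparse undirected graphs with two equal communities, detection is possible above the Kesten–Stigum threshold $d\lambda^2=1$ [1, 11, 12]. Coste and Stephan [3] develop spectral methods for sparse directed block models. We do not improve on these detection algorithms. Our subject is what the SimRank iteration can achieve, and we are not aware of an earlier threshold of this kind for it.

Expansions over self-avoiding paths with centered edges, and their enumeration by excess, come from this literature [1, 5, 11, 12]. The new ingredients here are the isolation of the hook terms and their joint limit law with the bridge terms. Centering has previously been used to reduce the effect of hubs in similarity search [15].

## 6. FUTURE WORK

Our impossibility result for arbitrary weights and exact scores stops at $(2-\varepsilon)\log_dn$ iterations. Near $2\log_dn$, the bias becomes as small as the remainder in Proposition 3, so longer horizons need a finer expansion. The critical case $d\lambda^4=1$ also remains open. We have not shown that $d\lambda^3>1$ is necessary for the centered measure.

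The fixed in-degree is used to give equal probability to all walks of the same length. Undirected and scale-free graphs lack this property, and extending the results to them would bring the theory closer to practical corpora. The head of the ranked list, where candidates have short connections to the query, needs a separate analysis.

## 7. CONCLUSION

On the random graphs of fixed in-degree considered here, SimRank with a fixed decay factor orders typical candidates uniformly at random in the limit, however precisely it is computed.

In the two-community model, the part removed by truncation after $\lfloor\log_d n\rfloor$ iterations ranks better than chance when $d\lambda^4>1$. When $d\lambda^4<1$, no deterministic reweighting of the first $(2-\varepsilon)\log_dn$ iterations does so. The obstruction is a bias attached to each candidate, and removing it by centering gives an informative ranking whenever $d\lambda^3>1$.
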